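\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bg}{\bar\gamma}

\title{A Short Proof of the Neyman-Pearson Oracle Inequalities\\ under High-Dimensional Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Neyman-Pearson (NP) classifier must keep its type~I error below a prescribed level while making its type~II error nearly minimal. Zhao, Feng, Wang and Tong established both properties for a screening-based Naive Bayes classifier in high dimensions. Their proof locates the estimated threshold by means of a detection condition and a uniform deviation bound for kernel estimates. We give a short proof that never locates the threshold and uses neither tool. It rests on one deterministic inequality, valid for every threshold, and yields the same or a better rate under fewer assumptions. It also accounts for the bias of the kernel at the edge of the support, which the original proof overlooks. This bias costs nothing when the kernel is adapted to the edge. For a fixed kernel it adds a term that, as an example shows, cannot always be omitted.
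\end{abstract}

\section{Introduction}

In many classification tasks, such as screening for a disease, one kind of mistake is far more harmful than the other. To describe such tasks, let $X\in[-1,1]^d$ be a feature vector whose law is $P_0$ in class $0$ and $P_1$ in class $1$, with densities $q$ and $p$. A classifier is a measurable map $\phi:[-1,1]^d\to\{0,1\}$. Its type~I error is $R_0(\phi)=P_0(\phi=1)$ and its type~II error is $R_1(\phi)=P_1(\phi=0)$. The symbols $\p$ and $\E$ refer to the training data.

\subsection{Neyman-Pearson paradigm and NP oracle inequalities}

The NP paradigm fixes $\alpha\in(0,1)$ and minimizes $R_1$ subject to $R_0\le\alpha$. Write $r=p/q$, so that $dP_1=r\,dP_0$. By the Neyman-Pearson Lemma the minimum is attained by the \emph{oracle}
\[
\phi^*=\1\{r\ge C_\alpha\},\qquad\text{where } P_0(r\ge C_\alpha)=\alpha .
\]
As usual we assume that such a level $C_\alpha$ exists. Following \citet{RT11}, a trained classifier $\hat\phi$ satisfies the \emph{NP oracle inequalities} if, with high probability, (I) $R_0(\hat\phi)\le\alpha$ and (II) the excess $R_1(\hat\phi)-R_1(\phi^*)$ is bounded by an explicit quantity that vanishes as the samples grow.

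\subsection{Plug-in approaches}

A plug-in classifier replaces $r$ and $C_\alpha$ by estimates $\hat r$ and $\widehat C_\alpha$. \citet{Tong13} analyzed such classifiers in low dimensions. \citet{ZFWT} treated high dimensions with their nonparametric screening-based NP Naive Bayes classifier, NSN$^2$, and their Theorem~2.1 is our subject. Both papers show that $\widehat C_\alpha$ is close to $C_\alpha$. For this they need a bound on $\|\hat r-r\|_\infty$ and a \emph{detection condition}, which in the later paper reads
\begin{equation}\label{eq:detection}
P_0(C_\alpha\le r\le C_\alpha+\delta)\ge M_1\delta^{\underline\gamma}\qquad(0<\delta<\delta^*).
\end{equation}
\citet{Scott19} and \citet{TXWF} allow the estimate to be inaccurate on a set of small probability, as we do, but they retain conditions of this type.

Closely related results concern confidence sets of constrained size, where no detection condition is imposed. Under a margin assumption of order $\bg$, \citet{DH15} use pointwise deviation bounds and obtain the estimation error to the power $\bg$. \citet{CDH19} reach the power $1+\bg$ by controlling the threshold through the sup-norm error. When the threshold is known, pointwise bounds already give the power $1+\bg$ \citep{AT07,RV09}. We borrow from these last two papers the idea of integrating a pointwise exponential bound.

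\subsection{Contribution}

Our proof starts from the observation that the position of $\widehat C_\alpha$ does not matter. Consider the points where $\hat r$ is accurate. If $\widehat C_\alpha$ is near $C_\alpha$, then $\hat\phi$ and $\phi^*$ disagree only near the decision boundary, and the margin assumption applies. If it is far, then they disagree in one direction only, and the mass of the disagreement is just the unused part $\alpha-R_0(\hat\phi)$ of the type~I budget. The remaining points cost no more than a constant times their mass. This is Proposition~\ref{prop:typeII}.

The detection condition, the bounds on $\widehat C_\alpha$ and the uniform convergence of kernel estimates all drop out. The original argument runs through six propositions, seven lemmas and a uniform deviation bound imported from \citet{Tong13}. Ours has four short steps, and the only concentration results it quotes are the inequalities of Bernstein and of Dvoretzky, Kiefer and Wolfowitz. We keep three ingredients from \citet{ZFWT} and prove them again: the excess risk identity \eqref{eq:identity}, the use of Chebyshev's inequality for an order statistic, and the screening argument.

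One point of the original statement needs repair. Lemma~A.6 of \citet{ZFWT} treats the kernel as satisfying its moment conditions at every point of $[-1,1]$, which a fixed kernel does not do near $\pm1$. For kernels that do, our theorem contains theirs in full. For a fixed kernel it contains theirs when $\beta(1+\bg)\le1$, where $\beta$ is the smoothness of the densities. Otherwise it has one more term, and without that term the bound can fail.

Section~\ref{sec:methods} describes the classifier and states the results, and Section~\ref{sec:discussion} comments on them. Appendix~\ref{app:proofs} contains the whole proof. Appendix~\ref{app:edge}, which the proof does not use, gives the example concerning fixed kernels.

\section{Methods}\label{sec:methods}

After fixing the setting, we treat the threshold, the density ratio and the screening step in turn, and then combine them.

\subsection{Notations and definitions}

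Let $\lfloor\beta\rfloor$ be the greatest integer strictly below $\beta>0$. A function $f$ on $[-1,1]$ belongs to the H\"older class $\Sigma(\beta,L)$ if it has $\lfloor\beta\rfloor$ continuous derivatives and $|f(x')-f_x(x')|\le L|x'-x|^\beta$ for all $x,x'\in[-1,1]$. Here $f_x$ is the Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x$.

Given a sample $Z_1,\dots,Z_n$ from a density $f$ on $[-1,1]$ and a bandwidth $h\in(0,1]$, the kernel estimate of $f$ is
\begin{equation}\label{eq:kde}
\hat f(x)=\frac1{nh}\sum_{i=1}^nK_{x,h}\Big(\frac{Z_i-x}{h}\Big).
\end{equation}
The kernel $K_{x,h}$ is supported on $[-1,1]$ and may depend measurably on $x$ and $h$. Only its values on the window $W_{x,h}=\{t\in[-1,1]:|x+th|\le1\}$ enter the estimate.

\begin{defin}[valid kernel]
The kernel is $\beta$-valid at $(x,h)$ if $\int_{W_{x,h}}K_{x,h}(t)Q(t)\,dt=Q(0)$ for every polynomial $Q$ of degree at most $\lfloor\beta\rfloor$.
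\end{defin}

A \emph{fixed kernel} is a single function $K$ that satisfies this identity on the window $[-1,1]$. It is $\beta$-valid whenever $|x|\le1-h$. \citet{ZFWT} build $K$ from Legendre polynomials, as in \citet{Tsy09}. The same construction on the window gives a boundary kernel in the sense of \citet{GM79}:
\begin{equation}\label{eq:legendre}
K_{x,h}(t)=\sum_{l=0}^{\lfloor\beta\rfloor}\psi_l(0)\psi_l(t)\,\1\{t\in W_{x,h}\},
\end{equation}
where the $\psi_l$ are the orthonormal Legendre polynomials of the interval $W_{x,h}$. By orthonormality this kernel is $\beta$-valid everywhere. The window contains $0$ and has length at least $1$, so $|\psi_l|\le\sqrt{2l+1}$ on it and $|K_{x,h}|\le(\lfloor\beta\rfloor+1)^2$.

\begin{defin}[margin assumption]
The ratio $r$ satisfies the margin assumption of order $\bg\ge0$, with constant $M_0$, if $P_0(|r-C_\alpha|\le\delta)\le M_0\delta^{\bg}$ for all $\delta>0$.
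\end{defin}

\subsection{Neyman-Pearson plug-in procedure}

Let $p_j,q_j$ be the marginal densities of feature $j$ in classes $1$ and $0$, and let $F^1_j,F^0_j$ be their distribution functions. We work in the Naive Bayes model $r(x)=\prod_{j=1}^d p_j(x_j)/q_j(x_j)$. The next three assumptions are implied by those of \citet{ZFWT}.

\begin{assumption}\label{as:split}
The data consist of five independent i.i.d.\ samples: $\cS^1_1,\cS^1_2$ from $P_1$, of sizes $n_1,n_2$, and $\cS^0_1,\cS^0_2,\cS^0_3$ from $P_0$, of sizes $m_1,m_2,m_3$.
\end{assumption}

\begin{assumption}\label{as:signal}
For some $D>0$ and some set $\cA$ of $s\ge1$ features, $\|F^0_j-F^1_j\|_\infty\ge D$ when $j\in\cA$, and $F^0_j=F^1_j$ otherwise. In particular $r(x)=\prod_{j\in\cA}p_j(x_j)/q_j(x_j)$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For $j\in\cA$, the densities $p_j,q_j$ lie in $\Sigma(\beta,L)$ and take values in $[\mu,M]$, where $\mu>0$. Also $r\le\bar C$ and $|K_{x,h}|\le\kappa$ for some constants $\bar C,\kappa$.
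\end{assumption}

Fix tolerances $\delta_1,\dots,\delta_4\in(0,1)$. For $0\le k\le m_3+1$ put
\[
a_k=1-\frac{k}{m_3+1},\qquad \sigma_k^2=\frac{a_k(1-a_k)}{m_3+2},\qquad g(k)=a_k+\frac{\sigma_k}{\sqrt{\delta_3}},
\]
and let $k_{\min}$ be the least $k$ with $g(k)\le\alpha$. This is the index used by \citet{ZFWT}. They also compute it in closed form, which we shall not need.

\begin{defin}[the NSN$^2$ classifier]\mbox{}
\begin{description}
\item[Step 1.1] Compute the empirical distribution functions $\hat F^0_j,\hat F^1_j$ from $\cS^0_1,\cS^1_1$, and keep the features in $\widehat\cA_\tau=\{j:\|\hat F^0_j-\hat F^1_j\|_\infty\ge\tau\}$.
\item[Step 1.2] Compute kernel estimates $\hat p_j,\hat q_j$ from $\cS^1_2,\cS^0_2$, with respective bandwidths
\[
h_1=(\log n_2/n_2)^{1/(2\beta+1)},\qquad h_0=(\log m_2/m_2)^{1/(2\beta+1)},
\]
and set $\hat r(x)=\prod_{j\in\widehat\cA_\tau}\hat p_j(x_j)/\hat q_j(x_j)$, with any convention where a denominator vanishes.
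\item[Step 2] Let $\widehat C_\alpha$ be the $k_{\min}$-th smallest value of $\hat r$ on $\cS^0_3$, and return $\hat\phi=\1\{\hat r\ge\widehat C_\alpha\}$.
\end{description}
\end{defin}

\subsection{Threshold estimate $\widehat C_\alpha$}

All we need to know about the threshold is that it spends almost the whole type~I budget and no more. Write $F_{0,\hat r}(t)=P_0(\hat r\le t)$.

\begin{prop}[type I error]\label{prop:typeI}
Suppose that Assumption~\ref{as:split} holds, that $F_{0,\hat r}$ is almost surely continuous, and that $m_3\ge\max\{4/(\alpha\delta_3),\delta_3^{-2},\delta_4^{-2}\}$. Then $1\le k_{\min}\le m_3$, and with probability at least $1-\delta_3-\delta_4$,
\[
0\le\alpha-R_0(\hat\phi)\le2m_3^{-1/4}.
\]
\end{prop}

The next inequality is the heart of the proof. We say that $\phi$ \emph{thresholds} $\hat r$ if, for some $c$, it equals $1$ on $\{\hat r>c\}$ and $0$ on $\{\hat r<c\}$.

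\begin{prop}[excess type II error]\label{prop:typeII}
Suppose that $r\le\bar C$ and that the margin assumption holds. Let $\hat r$ be any measurable function, and let $\phi$ threshold $\hat r$ with $R_0(\phi)\le\alpha$. Then for every $t>0$,
\[
R_1(\phi)-R_1(\phi^*)\le\bar C\big\{\alpha-R_0(\phi)+P_0(|\hat r-r|>t)\big\}+M_0(2t)^{1+\bg}.
\]
\end{prop}

\subsection{Density ratio estimate}

By Proposition~\ref{prop:typeII}, it is enough to estimate $r$ well at most points. Put
\[
\tilde r(x)=\prod_{j\in\cA}\frac{\hat p_j(x_j)}{\hat q_j(x_j)},\qquad \rho=s\,(h_0^\beta+h_1^\beta).
\]
Call $x\in[-1,1]^d$ \emph{regular} if the kernel is $\beta$-valid at $(x_j,h_0)$ and at $(x_j,h_1)$ for all $j\in\cA$. Let $\omega$ be the $P_0$-mass of the points that are not regular. Then
\begin{equation}\label{eq:omega}
\omega=0\ \text{ for the kernel \eqref{eq:legendre}},\qquad \omega\le2Ms\,(h_0\vee h_1)\ \text{ for a fixed kernel}.
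\end{equation}
Indeed, for a fixed kernel an irregular point has $|x_j|>1-(h_0\vee h_1)$ for some $j\in\cA$, and $q_j\le M$.

\begin{prop}[accuracy at most points]\label{prop:ratio}
Suppose that Assumptions \ref{as:split}--\ref{as:smooth} hold and $n_2\wedge m_2\ge1/\delta_2$. There is a constant $A>0$, depending only on $\beta,L,\mu,M,\kappa,\bg$, such that if $A\rho\le1/2$, then with probability at least $1-\delta_2$,
\[
P_0\big(|\tilde r-r|>2\bar CA\rho\big)\le\omega+4\rho^{1+\bg}.
\]
\end{prop}

\subsection{Screening and the NP oracle inequalities}

The estimates $\hat r$ and $\tilde r$ coincide when screening succeeds. Let
\[
\Delta_0=\sqrt{\frac{\log(4d/\delta_1)}{2n_1}}+\sqrt{\frac{\log(4d/\delta_1)}{2m_1}} .
\]
The interval $[\Delta_0,D-\Delta_0]$ is nonempty once $n_1\wedge m_1\ge8D^{-2}\log(4d/\delta_1)$.

\begin{prop}[exact recovery; \citealp{ZFWT}]\label{prop:screen}
Under Assumptions \ref{as:split} and \ref{as:signal}, every $\tau\in[\Delta_0,D-\Delta_0]$ gives $\p(\widehat\cA_\tau=\cA)\ge1-\delta_1$.
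\end{prop}

The four propositions yield the main theorem.

\begin{thm}[NP oracle inequalities for NSN$^2$]\label{thm:main}
Suppose that Assumptions \ref{as:split}--\ref{as:smooth} and the margin assumption hold, and that $F_{0,\hat r}$ is almost surely continuous. Let
\[
n_1\wedge m_1\ge8D^{-2}\log(4d/\delta_1),\qquad n_2\wedge m_2\ge\delta_2^{-1},\qquad m_3\ge\max\{4/(\alpha\delta_3),\delta_3^{-2},\delta_4^{-2}\},
\]
and let $\tau\in[\Delta_0,D-\Delta_0]$. Then, with probability at least $1-\delta_1-\delta_2-\delta_3-\delta_4$,
\begin{align*}
\text{\rm(I)}\quad&R_0(\hat\phi)\le\alpha,\\
\text{\rm(II)}\quad&R_1(\hat\phi)-R_1(\phi^*)\le\tilde C\bigg\{m_3^{-\frac14}
+s^{1+\bg}\Big(\frac{\log n_2}{n_2}\Big)^{\frac{\beta(1+\bg)}{2\beta+1}}
+s^{1+\bg}\Big(\frac{\log m_2}{m_2}\Big)^{\frac{\beta(1+\bg)}{2\beta+1}}\bigg\}+\bar C\omega,
\end{align*}
where $\tilde C$ depends only on $\beta,L,\mu,M,\kappa,\bar C,M_0,\bg$. The term $\bar C\omega$ is zero if the kernel is $\beta$-valid everywhere. For a fixed kernel it can be omitted if $\beta(1+\bg)\le1$.
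\end{thm}

In Theorem~2.1 of \citet{ZFWT} the exponent of $m_3$ is $-\min\{1/4,(1+\bg)/(4\underline\gamma)\}$, so the first term in (II) is never larger than theirs. The next two terms are the same. Several of their hypotheses are no longer required: the detection condition \eqref{eq:detection} and the lower bound on $m_3$ attached to it, the Lipschitz property of the kernel, and all conditions on $n_2,m_2$ other than $n_2\wedge m_2\ge\delta_2^{-1}$.

\begin{rem}\label{rem:ties}
The continuity of $F_{0,\hat r}$, which we take over from the original statement, is an idealization: for instance, $\hat r$ is constant if screening keeps no feature. Its only role is to exclude ties. It can be dropped if ties are broken by independent uniform labels attached to the observations. The Beta law used for Proposition~\ref{prop:typeI} is then exact, and Proposition~\ref{prop:typeII} places no restriction on $\phi$ where $\hat r=c$.
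\end{rem}

\section{Discussion}\label{sec:discussion}

\citet[Section~2.1]{ZFWT} argue that some detection condition is necessary for (II), and the claim is repeated in \citet{TXWF}. The argument supposes that $P_0(C_\alpha\le r\le C_\alpha+\delta)=0$ and bounds the excess type~II error from below by $P_1(C_\alpha<r<C_\alpha+\delta/2)$. Since $dP_1=r\,dP_0$, that lower bound is zero, so there is no conflict with Theorem~\ref{thm:main}. A gap in the distribution of $r$ makes the threshold impossible to identify, but moving the threshold within the gap changes neither error.

Propositions \ref{prop:typeI} and \ref{prop:typeII} use neither kernels nor the Naive Bayes structure. They apply to any estimate of a bounded density ratio that is independent of $\cS^0_3$ and accurate in $P_0$-probability.

\appendix

\section{Technical Lemmas and Proofs}\label{app:proofs}

We quote two classical inequalities for i.i.d.\ real random variables $\xi_1,\dots,\xi_n$ and $u>0$. The first is Bernstein's inequality \citep[Section~2.8]{BLM13}: if $\operatorname{Var}\xi_1\le v$ and $|\xi_1-\E\xi_1|\le b$, then
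\begin{equation}\label{eq:bernstein}
\p\Big(\Big|\frac1n\sum_{i=1}^n\xi_i-\E\xi_1\Big|\ge u\Big)\le2\exp\Big(-\frac{nu^2}{2v+2bu/3}\Big).
\end{equation}
The second is the Dvoretzky-Kiefer-Wolfowitz inequality with the constant of \citet{Massart90}: the distribution function $F$ of $\xi_1$ and its empirical version $\hat F$ satisfy
\begin{equation}\label{eq:dkw}
\p(\|\hat F-F\|_\infty\ge u)\le2e^{-2nu^2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:typeI}]
Write $m=m_3$ and $k=k_{\min}$. Since $g(0)=1>\alpha$ and $g(m)\le(1+\delta_3^{-1/2})/(m+1)\le2/(m\delta_3)\le\alpha$, we have $1\le k\le m$.

Condition on $\hat r$. By continuity, $F_{0,\hat r}$ maps the values of $\hat r$ on $\cS^0_3$ to $m$ independent uniform variables, and $1-R_0(\hat\phi)$ is the $k$-th smallest of them. Hence $R_0(\hat\phi)$ has the $\mathrm{Beta}(m+1-k,k)$ law, with mean $a_k$ and variance $\sigma_k^2$. By Chebyshev's inequality, with probability at least $1-\delta_3-\delta_4$,
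\[
a_k-\sigma_k/\sqrt{\delta_4}\le R_0(\hat\phi)\le g(k)\le\alpha .
\]
Minimality of $k$ gives $\alpha<g(k-1)\le a_k+1/m+\sigma_{k-1}/\sqrt{\delta_3}$. Every $\sigma_i$ is at most $1/(2\sqrt m)$, and $\delta_3,\delta_4\ge m^{-1/2}$. Therefore, on the same event,
\[
\alpha-R_0(\hat\phi)\le\frac1m+\frac1{2\sqrt{m\delta_3}}+\frac1{2\sqrt{m\delta_4}}\le2m^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:typeII}]
Let $G=\{\phi^*=1,\phi=0\}$, $H=\{\phi^*=0,\phi=1\}$ and $B=\{|\hat r-r|>t\}$. Put $\Delta=\alpha-R_0(\phi)=P_0(G)-P_0(H)\ge0$. Since $r\ge C_\alpha$ on $G$ and $r<C_\alpha$ on $H$,
\begin{equation}\label{eq:identity}
R_1(\phi)-R_1(\phi^*)=\int_Gr\,dP_0-\int_Hr\,dP_0=C_\alpha\Delta+\int_{G\cup H}|r-C_\alpha|\,dP_0 .
\end{equation}
If $c$ is the threshold of $\phi$, then
\[
C_\alpha\le r\le c+t\ \text{ on }G\setminus B,\qquad c-t\le r<C_\alpha\ \text{ on }H\setminus B .
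\]

If $|c-C_\alpha|>t$, one of these two ranges is empty, so $G\subset B$ or $H\subset B$. Either way $P_0(G)\le\Delta+P_0(B)$, and the middle expression in \eqref{eq:identity} is at most $\bar C\{\Delta+P_0(B)\}$.

If $|c-C_\alpha|\le t$, then $|r-C_\alpha|\le2t$ on $(G\cup H)\setminus B$. Both $r$ and $C_\alpha$ lie in $[0,\bar C]$. By the margin assumption, the last expression in \eqref{eq:identity} is at most $\bar C\Delta+\bar CP_0(B)+2t\cdot M_0(2t)^{\bg}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
Let $N=n_2\wedge m_2$, which is at least $2$ because $\delta_2<1$. Let $f$ be one of the $2s$ densities $p_j,q_j$ with $j\in\cA$, and let $n,h$ be its sample size and bandwidth, so that $h<1$ and $nh^{2\beta+1}=\log n$. Fix $z\in[-1,1]$ such that the kernel is $\beta$-valid at $(z,h)$. Validity applied to $Q(t)=f_z(z+th)$ gives
\[
|\E\hat f(z)-f(z)|=\Big|\int_{W_{z,h}}K_{z,h}(t)\{f(z+th)-f_z(z+th)\}\,dt\Big|\le2\kappa Lh^\beta .
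\]
By \eqref{eq:kde}, $\hat f(z)$ is an average to which \eqref{eq:bernstein} applies with $v=2\kappa^2M/h$ and $b=2\kappa/h$. Take $u=\lambda h^\beta$, where $\lambda>0$ solves $\lambda^2=(2+\bg)(4\kappa^2M+4\kappa\lambda/3)$. With $A=(\lambda+2\kappa L)/\mu$ we obtain
\begin{equation}\label{eq:pointwise}
|\hat f(z)/f(z)-1|\le Ah^\beta
\end{equation}
except with probability at most $2n^{-2-\bg}\le2N^{-2-\bg}$.

Let $V$ be the random set of regular $x$ at which \eqref{eq:pointwise} fails for one of the $2s$ estimates $\hat p_j(x_j),\hat q_j(x_j)$. Fubini's theorem gives $\E P_0(V)\le4sN^{-2-\bg}$. By Markov's inequality, with probability at least $1-1/N\ge1-\delta_2$,
\[
P_0(V)\le4sN^{-1-\bg}\le4\rho^{1+\bg}.
\]
The last step uses $s\ge1$ and $\rho\ge s(\log N/N)^{1/2}\ge s/N$.

At a regular point outside $V$, the ratio $\tilde r/r$ is the product of the $2s$ factors $\hat p_j/p_j$ and $q_j/\hat q_j$. Each lies in $[1-\varepsilon,(1-\varepsilon)^{-1}]$, where $\varepsilon$ is $Ah_1^\beta$ or $Ah_0^\beta$ respectively. These numbers $\varepsilon$ sum to $A\rho\le1/2$, and $\prod(1-\varepsilon)\ge1-\sum\varepsilon$. Hence
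\[
1-A\rho\le\tilde r/r\le(1-A\rho)^{-1}\le1+2A\rho ,
\]
and so $|\tilde r-r|\le2\bar CA\rho$ outside a set of mass at most $\omega+P_0(V)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:screen}]
Apply \eqref{eq:dkw} to each of the $2d$ empirical distribution functions, with $u$ equal to the corresponding summand of $\Delta_0$. Each application fails with probability at most $\delta_1/(2d)$. If none fails, $\|\hat F^0_j-\hat F^1_j\|_\infty$ differs from $\|F^0_j-F^1_j\|_\infty$ by less than $\Delta_0$ for every $j$. It then exceeds $D-\Delta_0\ge\tau$ for $j\in\cA$, and is below $\Delta_0\le\tau$ for $j\notin\cA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With the stated probability, the conclusions of Propositions \ref{prop:typeI}, \ref{prop:screen} and (if $A\rho\le1/2$) \ref{prop:ratio} hold together. Then (I) holds and $\hat r=\tilde r$. If $A\rho>1/2$, the excess type~II error is at most $1\le(2A\rho)^{1+\bg}$. Otherwise Proposition~\ref{prop:typeII} with $t=2\bar CA\rho$ gives
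\[
R_1(\hat\phi)-R_1(\phi^*)\le\bar C\big(2m_3^{-1/4}+\omega+4\rho^{1+\bg}\big)+M_0(4\bar CA\rho)^{1+\bg}.
\]
In both cases (II) follows from $\rho^{1+\bg}\le2^{\bg}\{(sh_1^\beta)^{1+\bg}+(sh_0^\beta)^{1+\bg}\}$. If the kernel is $\beta$-valid everywhere, then $\omega=0$ by definition. If it is fixed and $\beta(1+\bg)\le1$, then \eqref{eq:omega} gives $\omega\le2M\rho^{1+\bg}$, which is absorbed by enlarging $\tilde C$.
\end{proof}

\section{About fixed kernels and the edge of the support}\label{app:edge}

We show that for a fixed kernel the term $\bar C\omega$ cannot always be omitted. Take $d=s=1$, $\alpha=1/2$, $q(x)=1/2$ and $p(x)=(1+x/10)/2$. Then $r(x)=1+x/10$ and $C_\alpha=1$. Assumptions \ref{as:signal} and \ref{as:smooth} hold for every $\beta$, the margin assumption holds for every $\bg\le1$, and \eqref{eq:detection} holds with $\underline\gamma=1$. Let $K$ be any symmetric fixed kernel bounded by $\kappa$, for instance the Legendre kernel, and let $m_2=n_2^2$.

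\begin{prop}
With probability tending to one as $n_2\to\infty$, every classifier $\phi$ that thresholds $\tilde r$ and has $R_0(\phi)\le1/2$ satisfies $R_1(\phi)-R_1(\phi^*)\ge h_1/(640\kappa)$.
\end{prop}

\begin{proof}
Let $I=[-0.9,0.9]$ and $J=[1-h_1/(4\kappa),\,1-h_1/(8\kappa)]$. Since $h_0/h_1\to0$, for large $n_2$ we have $J\subset[1/2,1-h_0]$. Then $\E\hat q=1/2$ on $I\cup J$, and by symmetry of $K$, $\E\hat p=p\ge0.45$ on $I$. For $x\in J$ the window $W_{x,h_1}$ is $[-1,w]$ with $0\le w\le1/(4\kappa)$. The integral of $K$ over it is at most $1/2+1/4$, so $\E\hat p(x)\le\frac34\cdot0.55+O(h_1)$. Thus $\E\hat p/\E\hat q$ is at least $0.9$ on $I$ and at most $0.825+o(1)$ on $J$.

The variances of $\hat p(x)$ and $\hat q(x)$ tend to zero uniformly in $x$. By Chebyshev's inequality, $\p\{\tilde r(x)\le0.85\}\to0$ uniformly on $I$, and $\p\{\tilde r(x)\ge0.85\}\to0$ uniformly on $J$. By Fubini's theorem and Markov's inequality, with probability tending to one,
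\[
P_0(\tilde r>0.85)>\frac12\qquad\text{and}\qquad P_0\big(J\cap\{\tilde r<0.85\}\big)\ge\frac{P_0(J)}2=\frac{h_1}{32\kappa}.
\]
The first inequality forces the threshold of $\phi$ above $0.85$, so $\phi=0$ on $J\cap\{\tilde r<0.85\}$. On that set $\phi^*=1$ and $r-C_\alpha\ge1/20$. The claim now follows from \eqref{eq:identity}.
\end{proof}

Now let $\bg\le1$, $\beta(1+\bg)>1$ and $m_3=n_2^4$, and let $n_1,m_1\to\infty$ with $\tau=D/2$, so that $\hat r=\tilde r$ with probability tending to one. For fixed tolerances, the sample size conditions of \citet{ZFWT} are eventually met, and the expression in braces in (II) is $o(h_1)$. Hence the probability that (I) holds together with (II), without the term $\bar C\omega$, tends to zero. This is so for every choice of threshold and every treatment of ties (see Remark~\ref{rem:ties}). The lower bound has the same order $h_1$ as the upper bound \eqref{eq:omega}.

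\end{document}
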